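# SLeM: A Sketched Level Method That Beats Every Deterministic Algorithm for Nonconvex $\ell_q$-Stationarity, $q>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonconvex functions with Lipschitz gradient and Hessian, driving the Euclidean norm of the gradient below $\varepsilon$ takes $\Theta(\varepsilon^{-7/4})$ gradient queries, with or without randomization. Solvers, however, often stop on the largest gradient entry. We show that for this test, and for the $\ell_q$ norm with any $q>2$, randomization gives a polynomial speedup. We propose a sketched level method (SLeM), which tracks the small submatrices of the Hessian by a momentum average of random gradient differences. It finds $\|\nabla f(x)\|_\infty\le\varepsilon$ with $\tilde O(\varepsilon^{-19/12})$ queries, where the dimension enters only through logarithms. Every deterministic algorithm needs $\Omega(\varepsilon^{-5/3})$ queries, already in polynomial dimension. For general $q\ge2$, SLeM attains the exponent $\frac{19q-10}{12q-8}$, while the optimal deterministic exponent is $\frac{5q-3}{3q-2}$. The two agree only at $q=2$.

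## 1 Introduction

Finding an approximate stationary point is the basic task of nonconvex optimization in machine learning. When only the gradient is Lipschitz, the $O(\varepsilon^{-2})$ rate of gradient descent is optimal, even among randomized methods [1]. When the Hessian is also Lipschitz, accelerated methods need $O(\varepsilon^{-7/4})$ gradients [3, 4]. The lower bound of [2] left open both the exponent and the role of randomness. Zhou [5] recently proved that $7/4$ is optimal for deterministic methods, and Zhang et al. [6] proved the same for randomized ones.

These lower bounds measure the gradient in the Euclidean norm, which allows a hard function to be hidden by an arbitrary rotation. They do not cover the coordinatewise stopping test, which is used in solvers such as L-BFGS-B [7] and in complexity analyses such as [8]. For that test, and for any $\ell_q$ norm with $q>2$, the best rate we know of without polynomial dependence on the dimension is the inherited $\varepsilon^{-7/4}$. This leads to our question: *can random queries beat all deterministic ones when stationarity is measured in a non-Euclidean norm?*

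**Contributions.** We answer yes for every $q\in(2,\infty]$, on the same function class as [3–6].

- We give a randomized method whose exponent is $\frac{19q-10}{12q-8}$, which equals $19/12$ at $q=\infty$ (Theorem 1).
- We determine the deterministic complexity up to logarithms (Theorem 2). Its exponent is larger by $\frac{q-2}{12q-8}$.
- We show that no randomized method has exponent below $3/2$ (Proposition 4).

We do not determine the optimal randomized exponent. Our bounds count oracle queries, and we make no claim about the arithmetic cost between queries.

**Related work.** Cubic regularization attains $\varepsilon^{-3/2}$ using full Hessians [9]. Gradient methods can improve on $\varepsilon^{-7/4}$ at the price of a factor polynomial in the dimension $d$ [10, 11]. Randomization is known to help in one dimension when function values are withheld [12], and for nonsmooth objectives [13]. Our separation holds for smooth functions in high dimension, with function values available.

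SLeM uses several existing ideas. Its inner loop combines an accelerated level method [14], proximal steps with relative error [15], and the curvature test of [3]. Its centers are regularized Steiner points, as in convex body chasing [16, 17]. Using slowly moving centers to profit from a mismatch between two norms is an idea from recent work on convex optimization in nondual settings [19], on a question of Guzmán [18]. We prove the version that we need.

The sketch uses recursive momentum [20], and recursive Hessian estimates for finite sums appear in [21]. Chen et al. [22] used the fact that a random-direction estimate is much smaller coordinatewise than in Euclidean norm. We use this effect on submatrices, through the net argument of [23]. Our hard instances adapt the chains of [1, 2] and the block structure of [5].

## 2 Preliminaries: Curvature via a Gradient Oracle

We consider $f:\mathbb R^d\to\mathbb R$ under the following assumptions, in the Euclidean norm and the induced operator norm $\|\cdot\|$.

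**A1:** $\nabla f$ is $L_1$-Lipschitz.

**A2:** $\nabla^2f$ is $L_2$-Lipschitz.

**A3:** $f(0)-\inf f\le\Delta$.

A query at $x$ returns $f(x)$ and $\nabla f(x)$. The goal is a point with $\|\nabla f(x)\|_q\le\varepsilon$. Put
$$\kappa=L_1/\sqrt{L_2\varepsilon},\qquad T=\Delta L_2^{1/2}\varepsilon^{-3/2},$$
and assume $\kappa,T\ge1$. Replacing $f$ by $f(rx)/(\varepsilon r)$ with $r=\sqrt{\varepsilon/L_2}$, we work throughout with
$$L_1=\kappa,\qquad L_2=1,\qquad \Delta=T,\qquad \varepsilon=1 .$$
The notation $\tilde O$ hides a fixed power of $\log(3d\kappa T/\delta)$, where $\delta$ is the failure probability (take $\delta=1/2$ when none is specified).

Let $1/p+1/q=1$ and $a=1/2-1/q$, and let $\mathbb B_p$ be the unit $\ell_p$ ball. Write $v_{[n]}$ for $v$ with all but its $n$ largest entries in absolute value set to zero, breaking ties by index. Then
$$\|v_{[n]}\|_1\le n^{1/q}\|v\|_p,\qquad \|v-v_{[n]}\|_2\le n^{-a}\|v\|_p. \tag{1}$$
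The first bound is Hölder's inequality. The second holds because each discarded entry is at most $n^{-1/p}\|v\|_p$ in absolute value.

For an integer $k\ge3$ chosen below, define
$$N(v)=\max\{\|v\|_2,\ k^{-a}\|v\|_p\},\qquad \|E\|_N=\max_{N(u),N(v)\le1}u^\top Ev\le\|E\| .$$
Let $\|E\|_{(n)}$ be the maximum of $u^\top Ev$ over Euclidean unit vectors with at most $n$ nonzero entries each.

Curvature is measured by gradient differences. By A2,
$$\hat H_x(u):=\frac{\nabla f(x+\mu u)-\nabla f(x)}{\mu}\quad\text{satisfies}\quad \|\hat H_x(u)-\nabla^2f(x)u\|_2\le\frac\mu2\|u\|_2^2. \tag{2}$$
Within one call of the inner loop, these differences can be treated as exact products. *See Appendix A for proof.*

**Lemma 1.** *Given $\nabla f(x)$, any $4k$ adaptively chosen vectors can be answered with $4k$ gradient queries so that, at the end, all answers are exact products with one symmetric matrix $A$ satisfying $\|A-\nabla^2f(x)-2I\|\le1/2$.*

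## 3 Level Methods from Deterministic to Sketched

In this section $2\le q<\infty$. Theorem 1 will reduce $q=\infty$ to this case.

**The center of a set.** For a nonempty compact convex $K\subseteq\mathbb B_p$, let
$$\hat K=\{(u,w):\ \|u\|_1\le1,\ \|w\|_2\le1,\ k^{1/q}u+k^{-a}w\in K\}.$$
This set is nonempty by (1). With $\nu=\sqrt{2\log(2d)}$, define
$$V_K(G)=\max_{(u,w)\in\hat K}\Big\{\frac{\langle G,u\rangle}{\nu}-\|w\|_2^2-\|k^{1/q}u+k^{-a}w\|_p^2\Big\}. \tag{3}$$
The objective is strictly concave, so it has a unique maximizer $(u_K(G),w_K(G))$. The *center* of $K$ is
$$z(K)=\mathbb E_{G\sim\mathcal N(0,I)}\big[k^{1/q}u_K(G)+k^{-a}w_K(G)\big]\in K .$$
It is a deterministic function of $K$. Set
$$\Gamma^2=200\log(2d)\log k+3q,\qquad \vartheta=\Gamma k^{-1/2-a}.$$

**The inner loop.** Algorithm 1 works on the model $m(v)=\langle g,v\rangle+\frac12v^\top Av$. It accesses the symmetric matrix $A$ through products, and it is given a symmetric approximation $B$ and an error bound $\lambda>0$. It seeks either a *stationary step* or a *descent step*:
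$$\|g+Av\|_q+\tfrac12\|v\|_2^2\le\tfrac1{18}, \tag{S}$$
$$\|v\|_2\le1\quad\text{and}\quad m(v)\le\tfrac7{12}\|v\|_2^2-\tfrac1{36}. \tag{D}$$
To *exit with $e$* means to return $\pm e/\|e\|_2$ as a descent step, with the sign making its inner product with $g$ nonpositive.

> **Algorithm 1: Level$(g,A,B)$**
>
> If some $e$ has $e^\top Be<-\lambda N(e)^2$, exit with $e$. Otherwise set $K=\mathbb B_p$, $v=0$, $j=0$, and repeat:
>
> 1. Put $\theta=2/(j+2)$ and $y=(1-\theta)v+\theta z(K)$. Let $s$ minimize $\langle g+Ay,s\rangle+\frac12s^\top Bs+\lambda N(s)^2$. Form the *trial point* $v^+=y+s$ and compute $c=g+Av^+$.
> 2. If the span of all trial points contains an $e$ with $e^\top Ae<\|e\|_2^2$, exit with $e$.
> 3. Put $\ell(u)=m(v^+)+\langle c,u-v^+\rangle$ and $K^+=K\cap\{\ell\le-1/18\}$. If $K^+$ is empty, return a convex combination of trial points that satisfies (S).
> 4. If $N(z(K^+)-z(K))\le\vartheta$, *accept*: set $v\leftarrow v^+$ and $j\leftarrow j+1$. In either case set $K\leftarrow K^+$.
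> 5. If $j=k$, return $v/\max\{1,\|v\|_2\}$ as a descent step.

The initial test makes the objective in step 1 coercive, so $s$ exists. Step 2 needs no new products, because $A$ is already known on that span.

**SLeM.** Set
$$R=\lfloor36T\rfloor+1,\quad \beta=1/\kappa,\quad J=\lceil\log_2\kappa\rceil,\quad \iota=\log(162d^2R/\delta),\quad \lambda=301(J+1)\iota\kappa^{1-a}.$$
Let $k\ge3$ be the least integer with
$$k^{2+2a}\ge324\,\lambda\,\Gamma^2. \tag{4}$$
Each *probe* $\xi$ is a fresh $\mathcal N(0,I)$ vector, used in (2) with $\mu=1/(\kappa(1+\|\xi\|_2^3))$. All remaining choices follow fixed measurable rules.

> **Algorithm 2: SLeM**
>
> Set $x_1=0$. Let $M_1$ be the average of $\hat H_{x_1}(\xi)\xi^\top$ over $\lceil\kappa\rceil k$ probes. For $t=1,\dots,R$:
>
> 1. If $t>1$, draw $k$ probes and set
> $$M_t=(1-\beta)M_{t-1}+\frac1k\sum_\xi\big[\hat H_{x_t}(\xi)-(1-\beta)\hat H_{x_{t-1}}(\xi)\big]\xi^\top .$$
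> 2. Choose a symmetric $B_t$ with $\|B_t\|\le\kappa$ and $\|B_t-M_t\|_{(2^jk)}\le37\iota\sqrt{2^j\kappa}$ for $j=0,\dots,J$. If there is none, take $B_t=0$.
> 3. Compute $v=\mathrm{Level}(\nabla f(x_t),A,B_t+2I)$, with products supplied by Lemma 1 at $x_t$.
> 4. Set $x_{t+1}=x_t+v$. If $v$ is a stationary step, return $x_{t+1}$.

**Rationale behind SLeM.** Consider the limit $q=\infty$. There are $O(T)$ outer iterations, and each faces a quadratic with condition number about $\kappa$. Euclidean acceleration spends $\kappa^{1/2}$ queries on it. A small $\ell_\infty$ gradient can be certified on an $\ell_1$ ball, where the centers move slowly, and this lowers the cost to $\kappa^{1/3}$.

Randomness supplies the remaining gain. The Hessian has norm at most $\kappa$ and changes by at most $1$ per iteration, so a probe stays useful for about $\kappa$ iterations. Thus $k$ probes per iteration act like $\kappa k$ probes. They determine every $k\times k$ submatrix up to error about $\sqrt\kappa$. The inner loop pays only for this error, and so it costs $\kappa^{1/6}$.

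**What makes the analysis delicate?** The sketch need not approximate the Hessian in operator norm, since $d$ can be far larger than the number of probes. It is accurate only in $\|\cdot\|_N$. The inner loop must therefore keep its movement small in that same norm, and it must do so without assuming that the model is convex.

## 4 Convergence Analysis of SLeM

### 4.1 Importance of slowly moving centers

We first bound how often a cut moves the center by more than $\vartheta$. *See Appendix B.1 for proof.*

**Proposition 1.** *For any nonempty compact convex sets $\mathbb B_p\supseteq K_0\supseteq K_1\supseteq\cdots$, fewer than $k$ indices $i$ have $N(z(K_{i+1})-z(K_i))>\vartheta$.*

As a result, the inner loop depends on the error of $B$, and not on the size of $A$. *See Appendix B.2 for proof.*

**Proposition 2.** *Algorithm 1 always uses at most $4k$ products. If $\|A-B\|_N\le\lambda$ and (4) holds, it returns a stationary step satisfying (S) or a descent step satisfying (D).*

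### 4.2 Accuracy of the sketch and query complexity

The sketch reduces the unknown curvature from $\kappa$ to about $\kappa^{1-a}$, even though the iterates depend on earlier probes. *See Appendix B.3 for proof.*

**Proposition 3.** *Under A1–A2, with probability at least $1-\delta$, every iteration of SLeM satisfies*
$$\|B_t-\nabla^2f(x_t)\|_N\le300(J+1)\,\iota\,\kappa^{1-a}.$$

Combining Propositions 2 and 3 gives our main result. Exponents at $q=\infty$ are understood as limits. *See Appendix B.4 for proof.*

**Theorem 1.** *Suppose A1–A3 hold, $q\in[2,\infty]$ and $\delta\in(0,1)$. Run SLeM with $\min\{q,2+\log\kappa\}$ in place of $q$. It makes*
$$\tilde O\Big((T+\kappa)\,\kappa^{\frac{q+2}{6q-4}}\Big)$$
*gradient queries, and with probability at least $1-\delta$ it returns $x$ with $\|\nabla f(x)\|_q\le\varepsilon$.*

In the original units, $T\ge\kappa$ means $\varepsilon\le\Delta L_2/L_1$. In that regime the bound for $q=\infty$ is
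$$\tilde O\big(\Delta L_1^{1/6}L_2^{5/12}\,\varepsilon^{-19/12}\big).$$

## 5 Extended Analysis: The Value of Randomization

**Deterministic algorithms.** No deterministic choice of probes can replace the sketch. In high dimension, some coordinate vector is nearly orthogonal to all queries made so far, and an adversary can place new curvature there. *See Appendix C.1 for proof.*

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds for $q\in[2,\infty]$, $T\ge\kappa\ge C_0$ and $d\ge T^5$. Every deterministic algorithm that finds $\|\nabla f(x)\|_q\le\varepsilon$ for all $f$ satisfying A1–A3 needs at least*
$$c_0\,T\,\kappa^{\frac q{3q-2}}$$
*queries in the worst case. A deterministic algorithm attains $\tilde O\big(T\kappa^{\frac q{3q-2}}\big)$.*

Dividing the bounds of Theorems 2 and 1 answers the question in the introduction.

**Corollary 1.** *Fix $L_1,L_2,\Delta$ and $q\in(2,\infty]$. Let $\varepsilon\to0$ with $T^5\le d\le\mathrm{poly}(1/\varepsilon)$. The deterministic query complexity exceeds the randomized one, at success probability $1/2$, by a factor of at least $\varepsilon^{-\frac{q-2}{12q-8}}/\mathrm{polylog}(1/\varepsilon)$.*

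**Randomized algorithms.** The factor $T$ in Theorem 1 cannot be avoided. *See Appendix C.2 for proof.*

**Proposition 4.** *Under the conditions of Theorem 2, every randomized algorithm making at most $c_0T$ queries succeeds with probability at most $1/4$ on some $f$ satisfying A1–A3.*

**Comparison with other methods.** Table 1 lists the rates for fixed $L_1,L_2,\Delta$, without logarithms. Upper bounds for $\ell_2$ also hold for $\ell_q$.

| Result | Norm | Algorithms | Gradient queries |
|---|---|---|---|
| [4, 5, 6] | $\ell_2$ | deterministic or randomized | $\varepsilon^{-7/4}$, tight |
| [10] | $\ell_2$ | upper bound | $d^{1/4}\varepsilon^{-13/8}$ |
| [11] | $\ell_2$ | upper bound | $d^{1/3}\varepsilon^{-3/2}+d$ |
| Theorem 2 | $\ell_q$ | deterministic | $\varepsilon^{-(5q-3)/(3q-2)}$, tight |
| **SLeM** | $\ell_q$ | randomized | $\varepsilon^{-(19q-10)/(12q-8)}$ |
| Theorem 2 | $\ell_\infty$ | deterministic | $\varepsilon^{-5/3}$, tight |
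| **SLeM** | $\ell_\infty$ | randomized | $\varepsilon^{-19/12}$ |
| Proposition 4 | $\ell_q$ | randomized | at least $\varepsilon^{-3/2}$ |

*Table 1: Query complexity under A1–A3.*

## 6 Conclusion

Randomization gives a polynomial speedup for smooth nonconvex optimization whenever stationarity is measured in an $\ell_q$ norm with $q>2$. The speedup comes from sharing random curvature measurements across iterations. Two questions remain open: the optimal randomized exponent, which lies in $[3/2,\,19/12]$ for $q=\infty$, and whether our query bound can be attained with low arithmetic cost.

# Appendix

## A Gradient Differences and Exact Products

**Proof of Lemma 1.** Let $H=\nabla^2f(x)$ and $\mu=1/(12k)$. Maintain an orthonormal basis $b_1,b_2,\dots$ of the span of the requested vectors. Let $P_j$ project onto the orthogonal complement of $b_1,\dots,b_{j-1}$. When $b_j$ is added, use one query to compute
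$$h_j=\sum_{i<j}\langle h_i,b_j\rangle b_i+P_j\hat H_x(b_j).$$
Answer a request $u$ by $2u+\sum_j\langle u,b_j\rangle h_j$.

Put $r_j=P_j(\hat H_x(b_j)-Hb_j)$, so that $\|r_j\|_2\le\mu/2$ by (2). At the end define the symmetric matrix
$$D=\sum_j\big(r_jb_j^\top+b_jr_j^\top-\langle r_j,b_j\rangle b_jb_j^\top\big).$$
Then $\|D\|\le3\cdot4k\cdot\mu/2=1/2$. Also $Db_j=r_j+\sum_{i<j}\langle r_i,b_j\rangle b_i$, so $P_j(H+D)b_j=P_jh_j$. Symmetry and induction on $j$ now give $(H+D)b_j=h_j$. Take $A=H+D+2I$. ∎

## B Proofs for the Upper Bound

### B.1 Proof of Proposition 1

Let $\Phi(K)=\mathbb EV_K(G)$. The two penalties in (3) sum to a number in $[0,2]$, and $\mathbb E\|G\|_\infty\le\nu$. Hence $-2\le\Phi(K)\le1$, where the lower bound follows by fixing one feasible pair. Since $\Phi$ decreases along nested sets, fewer than $k$ steps decrease it by more than $3/k$.

It therefore suffices to bound the movement for $K'\subseteq K$ when
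$$D(G):=V_K(G)-V_{K'}(G)\ge0\quad\text{has}\quad \mathbb ED\le3/k\le1 .$$
Write $(u,w)$ and $(u',w')$ for the two maximizers, and $z,z'$ for their images in $K$ and $K'$.

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [24]. Since $(u',w')\in\hat K$, optimality of $(u,w)$ gives
$$D\ge\|w-w'\|_2^2+(p-1)\|z-z'\|_p^2 .$$
By Jensen's inequality and $p-1\ge1/q$,
$$\|\mathbb E(w-w')\|_2\le\sqrt{3/k},\qquad \|z(K)-z(K')\|_p\le\sqrt{3q/k}. \tag{5}$$

By Danskin's theorem, $\nabla D=(u-u')/\nu$, so $\|\nabla D\|_2\le2$. The Gaussian Poincaré inequality gives $\mathbb ED^2\le(\mathbb ED)^2+4\le5$. Gaussian integration by parts gives $\mathbb E(u-u')=\nu\,\mathbb E[GD]$.

Fix a unit vector $e$ and put $\tau=2\sqrt{\log k}$. Then $\mathbb E(\langle e,G\rangle-\tau)_+^2\le\frac12\exp(-\tau^2/2)=1/(2k^2)$. Using $D\ge0$ and Cauchy–Schwarz,
$$\mathbb E[\langle e,G\rangle D]\le\tau\,\mathbb ED+\mathbb E\big[(\langle e,G\rangle-\tau)_+D\big]\le\frac{6\sqrt{\log k}+\sqrt{5/2}}{k}\le\frac{8\sqrt{\log k}}k .$$
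Thus $\|\mathbb E(u-u')\|_2\le8\nu\sqrt{\log k}/k$. Since $1/q-1=-1/2-a$, combining this with (5) yields
$$\|z(K)-z(K')\|_2\le\big(8\nu\sqrt{\log k}+\sqrt3\big)k^{-1/2-a}\le10\nu\sqrt{\log k}\;k^{-1/2-a}\le\vartheta .$$
Also $k^{-a}\|z(K)-z(K')\|_p\le\vartheta$ by (5). ∎

### B.2 Proof of Proposition 2

At most $k$ iterations are accepted, and fewer than $k$ are rejected by Proposition 1. An iteration that ends in step 2 or 3 comes before the $k$th acceptance. So there are fewer than $2k$ iterations, each using two products. We now check each way of returning.

*Exits with a direction.* In the initial test, $e^\top Ae\le e^\top Be+\lambda N(e)^2<0$. In step 2, $e^\top Ae<\|e\|_2^2$. In both cases the returned unit vector has $m<\frac12\le\frac7{12}-\frac1{36}$, so (D) holds. From now on we may assume
$$e^\top Ae\ge\|e\|_2^2\quad\text{on the span of the trial points.} \tag{6}$$

*The set becomes empty.* The cut at a trial point $v_i$ is
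$$\ell_i(u)=\langle g+Av_i,u\rangle-\tfrac12v_i^\top Av_i .$$
Emptiness means $\min_{u\in\mathbb B_p}\max_i\ell_i(u)>-1/18$. By the minimax theorem, there are convex weights $\alpha_i$ with $\min_{u\in\mathbb B_p}\sum_i\alpha_i\ell_i(u)>-1/18$. For $\bar v=\sum_i\alpha_iv_i$ this reads
$$\|g+A\bar v\|_q+\tfrac12\sum_i\alpha_iv_i^\top Av_i<\tfrac1{18}.$$
By (6) and convexity of $\|\cdot\|_2^2$, the sum is at least $\|\bar v\|_2^2$. Hence $\bar v$ satisfies (S), and step 3 is well defined.

*There are $k$ acceptances.* Let $N_*$ be the dual norm of $N$. Optimality of $s$ gives $g+Ay+Bs=-2\lambda\zeta$ for a subgradient $\zeta$ of $\frac12N^2$ at $s$. Such a subgradient satisfies $\langle\zeta,s\rangle=N(s)^2$ and $N_*(\zeta)=N(s)$. Since $c=-2\lambda\zeta+(A-B)s$,
$$\langle c,s\rangle\le-\lambda N(s)^2,\qquad N_*(c)\le3\lambda N(s). \tag{7}$$

Consider an accepted iteration, with $z=z(K)$ and $z^+=z(K^+)$. We have $\ell(z^+)\le-1/18$. By (6),
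$$\ell(v)=m(v)-\tfrac12(v-v^+)^\top A(v-v^+)\le m(v).$$
Because $\ell$ is affine and $v^+=(1-\theta)v+\theta z^++s+\theta(z-z^+)$,
$$m(v^+)=(1-\theta)\ell(v)+\theta\ell(z^+)+\langle c,\,s+\theta(z-z^+)\rangle .$$
By (7), the last term is at most $-\lambda N(s)^2+3\lambda\theta\vartheta N(s)\le\frac94\lambda\theta^2\vartheta^2$.

Let $\gamma_j$ be the value of $m(v)+1/18$ after $j$ acceptances. We have shown $\gamma_{j+1}\le(1-\theta)\gamma_j+\frac94\lambda\theta^2\vartheta^2$ with $\theta=2/(j+2)$. Therefore
$$(j+1)(j+2)\gamma_{j+1}\le j(j+1)\gamma_j+9\lambda\vartheta^2 .$$
Summing and using (4),
$$\gamma_k\le\frac{9\lambda\vartheta^2}{k+1}\le9\lambda\Gamma^2k^{-2-2a}\le\frac1{36}.$$
So $m(v)\le-1/36$, which gives (D) if $\|v\|_2\le1$. Otherwise, $m$ is convex on the segment from $0$ to $v$ by (6). Then $m(v/\|v\|_2)\le0$, which also gives (D). ∎

### B.3 Proof of Proposition 3

Write $H_t=\nabla^2f(x_t)$. If SLeM stops early, continue the sketch with a constant iterate for the purpose of analysis. Every descent step has length at most $1$ by construction. Hence
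$$Y_t:=H_t-(1-\beta)H_{t-1}=(H_t-H_{t-1})+\beta H_{t-1}$$
satisfies $\|Y_t\|\le2$. Moreover, $Y_t$ is determined before the probes of iteration $t$ are drawn.

*Step 1: removing the difference error.* Define $\bar M_t$ like $M_t$, with the same iterates and probes but exact Hessian products. By (2), each term $\hat H_x(\xi)\xi^\top$ has operator-norm error at most $\beta/2$. Thus $\|M_1-\bar M_1\|\le1$, and
$$\|M_t-\bar M_t\|\le(1-\beta)\|M_{t-1}-\bar M_{t-1}\|+\beta\le1 .$$

*Step 2: one pair of directions.* Let $W_t$ be the average of $\xi\xi^\top$ over the probes used for $M_t$, and let $E_t=\bar M_t-H_t$. Then
$$E_1=H_1(W_1-I),\qquad E_t=(1-\beta)E_{t-1}+Y_t(W_t-I).$$
Fix $t$ and unit vectors $u,v$. Unrolling writes $u^\top E_tv$ as a sum, over probes, of martingale differences
$$X=\langle u',\xi\rangle\langle v,\xi\rangle-\langle u',v\rangle ,$$
where $u'$ is predictable and $\|u'\|_2\le b$ for a deterministic $b$. For the initial probes we may take $b=\kappa/(\lceil\kappa\rceil k)$. For those of iteration $i\ge2$ we may take $b=2(1-\beta)^{t-i}/k$. Consequently $\max b\le2/k$ and $\sum b^2\le5\kappa/k$.

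Conditionally on the past, $X=\mu_1(Z_1^2-1)+\mu_2(Z_2^2-1)$, where $Z_1,Z_2$ are independent standard normals and $\mu_{1,2}=(\langle u',v\rangle\pm\|u'\|_2)/2$. In particular $\mu_1^2+\mu_2^2\le b^2$. The standard bound $\mathbb E\exp(\tau(Z_1^2-1))\le\exp(2\tau^2)$ for $|\tau|\le1/4$ therefore gives
$$\mathbb E\exp(\tau\,u^\top E_tv)\le\exp(10\kappa\tau^2/k)\qquad\text{for }0\le\tau\le k/8 .$$
Markov's inequality with $\tau=\min\{\sqrt{kx/(10\kappa)},\,k/8\}$ shows that, for $x>0$,
$$\Pr\Big[u^\top E_tv>\sqrt{40\kappa x/k}+8x/k\Big]\le\exp(-x). \tag{8}$$

*Step 3: all sparse directions.* Let $n=2^jk$ with $j\le J$, and take $x=n\iota$. Since $2^j\le2\kappa$, the threshold in (8) is at most $18\iota\sqrt{2^j\kappa}$.

There are at most $d^n$ supports of size $\min\{n,d\}$. The unit sphere of each has a $\frac14$-net of at most $9^n$ points. The norm of a submatrix is at most twice its maximum over pairs of net points. A union bound gives
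$$\|E_t\|_{(2^jk)}\le36\iota\sqrt{2^j\kappa}\qquad\text{for all }t\le R,\ j\le J,$$
except with probability at most
$$R\sum_{n\ge1}\big(81d^2\exp(-\iota)\big)^n=R\sum_{n\ge1}\Big(\frac{\delta}{2R}\Big)^n\le\delta .$$
On this event, Step 1 shows that $H_t$ is a feasible choice for $B_t$. So $E=B_t-H_t$ satisfies
$$\|E\|\le2\kappa,\qquad \|E\|_{(2^jk)}\le74\iota\sqrt{2^j\kappa}\quad(0\le j\le J). \tag{9}$$

*Step 4: passing to the norm $N$.* Let $N(u),N(v)\le1$. Put $u_j=u_{[2^jk]}$ and $u_{-1}=0$, and define $v_j$ in the same way. By (1),
$$\|u_j\|_2\le1,\qquad \|u_j-u_{j-1}\|_2\le\sqrt2\,2^{-aj},\qquad \|u-u_J\|_2\le\kappa^{-a},$$
and likewise for $v$. Now
$$u_J^\top Ev_J=\sum_{j=0}^J\Big[(u_j-u_{j-1})^\top Ev_j+u_{j-1}^\top E(v_j-v_{j-1})\Big].$$
By (9), each bracket is at most
$$2\sqrt2\cdot74\,\iota\sqrt\kappa\;2^{j(1/2-a)}\le296\,\iota\kappa^{1-a}.$$
Finally, $|u^\top Ev-u_J^\top Ev_J|\le2\|E\|\kappa^{-a}\le4\kappa^{1-a}$. Adding these bounds proves the claim. ∎

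### B.4 Proof of Theorem 1

First let $q\le2+\log\kappa$, and work on the event of Proposition 3. By Lemma 1, each call of Algorithm 1 coincides with an exact run on a symmetric $A$ with $\|A-H_t-2I\|\le1/2$. Thus $\|A-(B_t+2I)\|_N\le\lambda$, and Proposition 2 applies.

For a descent step, A2 and $H_t\preceq A-\frac32I$ give
$$f(x_t+v)-f(x_t)\le m(v)-\tfrac34\|v\|_2^2+\tfrac16\|v\|_2^3\le m(v)-\tfrac7{12}\|v\|_2^2\le-\tfrac1{36}.$$
By A3 this cannot happen $R$ times, so some call returns a stationary step. That step has $\|v\|_2\le1/3$. Using $\|\cdot\|_q\le\|\cdot\|_2$,
$$\|\nabla f(x_t+v)\|_q\le\|g+Av\|_q+\|A-H_t\|\,\|v\|_2+\tfrac12\|v\|_2^2\le\tfrac1{18}+\tfrac56<1 .$$

The number of queries is at most $\lceil\kappa\rceil k+R(6k+1)$. Put $\Lambda=324\lambda(200\log(2d)+3q)$. The integer $\lceil(\Lambda\log\Lambda)^{1/(2+2a)}\rceil$ lies in $[3,\Lambda]$ and hence satisfies (4). Therefore
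$$k=\tilde O\big(\kappa^{\frac{1-a}{2+2a}}\big)=\tilde O\big(\kappa^{\frac{q+2}{6q-4}}\big).$$

For $q>q_0:=2+\log\kappa$, the guarantee in $\ell_{q_0}$ implies the one in $\ell_q$. The exponent of $\kappa$ is a $1$-Lipschitz function of $1/q\in[0,1/2]$. So using $q_0$ costs a factor of at most $\kappa^{1/q_0}\le3$. ∎

## C Proofs for the Extended Analysis

### C.1 Proof of Theorem 2

*Upper bound.* Omit the probes and take $B_t=0$ and $\lambda=\kappa+1/2$. The method is then deterministic, and Appendix B.4 applies with $k=\tilde O(\kappa^{1/(2+2a)})$. Here $1/(2+2a)=q/(3q-2)$, which is also $1$-Lipschitz in $1/q$.

*The hard function.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=0$, with $\varphi=1$ on $(-\infty,-1]\cup[1,2]$, and with $\varphi=0$ on $[3,\infty)$. Let
$$\Upsilon(c)=\int_c^\infty\varphi,\qquad b=\max\{1,\sup|\varphi'|,\sup|\varphi''|\}.$$
Take integers $n\ge2$ and $1\le h\le n$, and put $D=nh$. For $j\le D$, let $\alpha_j=1$ if $h$ divides $j$, and $\alpha_j=h^{1/p}$ otherwise. For $y\in\mathbb R^D$, write $w_j=\alpha_jy_j$ and $w_0=2$, and define
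$$F(y)=\frac h2\sum_{j=1}^D(w_j-w_{j-1})^2+\sum_{i=1}^n\Upsilon(w_{ih}).$$
Since $1+2/p=2+2a$, this function has the following properties:

- $F\ge0$ and $F(0)\le2h+3n\le5n$.
- $\|\nabla^2F\|\le(4+b)h^{2+2a}$, and $\nabla^2F$ is $b$-Lipschitz.
- If $y$ is supported on the first $t-1$ coordinates, then $\nabla F(y)$ is supported on the first $t$.

**Lemma C.1.** *If $y_{(n-1)h}=y_{nh}=0$, then $\|\nabla F(y)\|_q>1/30$.*

*Proof.* Suppose not. Put $c_i=w_{ih}$ and $\sigma_i=c_{i-1}-c_i$. For $1\le i<n$, let $\tau$ have entries $\tau_j=(1-|j-ih|/h)_+/\alpha_j$. Then $\|\tau\|_p^p\le1+2(h-1)/h\le3$, and direct differentiation gives
$$\langle\nabla F(y),\tau\rangle=\sigma_{i+1}-\sigma_i-\varphi(c_i).$$
By Hölder's inequality,
$$\sigma_{i+1}\ge\sigma_i+\varphi(c_i)-\tfrac1{10}. \tag{10}$$

Let $i_0$ be the first index with $c_{i_0}<2$. Then $1\le i_0<n$ and $\sigma_{i_0}>0$. If $c_{i_0}\ge1$ then $\varphi(c_{i_0})=1$, and otherwise $\sigma_{i_0}>1$. In both cases $\sigma_{i_0+1}\ge9/10$.

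We claim that $\sigma_i\ge1/2$ for all $i_0<i\le n$. Suppose this holds up to some $i<n$. Then $c_{i_0+1},\dots,c_i$ lie below $2$ and decrease in steps of at least $1/2$. At most four of them lie in $(-1,1)$, and $\varphi=1$ at the others. Summing (10) gives $\sigma_{i+1}\ge9/10-4/10$, which proves the claim. But $\sigma_n=0$, a contradiction. ∎

*Scaling.* Put $\rho=\sqrt{60b}$ and $c_1=\rho/(60(4+b))\le1$. Choose
$$h=\big\lfloor(c_1\kappa)^{1/(2+2a)}\big\rfloor,\qquad n=\lfloor T/(300\rho)\rfloor .$$
For large $C_0$ we have $n\ge2$, $1\le h\le\sqrt T\le n$, and $d\ge T^5\ge32D^3$. For any $U=[u_1,\dots,u_D]$ with orthonormal columns, the function
$$f(x)=60\rho\,F(U^\top x/\rho)$$
satisfies the normalized assumptions A1–A3.

*The adversary.* Treat the output as a final query, and suppose there are at most $(n-1)h$ queries including it. On receiving $x_t$, let $P$ project onto the span of $x_1,\dots,x_t,u_1,\dots,u_{t-1}$. The coordinate vectors satisfy $\sum_i\|Pe_i\|_2^2\le2D$. Hence some index $\pi_t$, not chosen before, has $\|Pe_{\pi_t}\|_2^2\le4D/d$. Let $u_t$ be the normalization of $(I-P)e_{\pi_t}$. Then
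$$\|u_t-e_{\pi_t}\|_2^2\le2\|Pe_{\pi_t}\|_2^2\le8D/d .$$
After the last query, choose the remaining columns in the same way.

Every $u_j$ with $j\ge t$ is orthogonal to $x_t$. So $U^\top x_t$ is supported on the first $t-1$ coordinates, and $f(x_t)$ and $\nabla f(x_t)$ depend only on $u_1,\dots,u_t$. The adversary can therefore answer consistently with the final $f$.

For every $\gamma\in\mathbb R^D$,
$$\|U\gamma\|_q\ge\|\gamma\|_q-\|\gamma\|_1\sqrt{8D/d}\ge\big(1-\sqrt{8D^3/d}\big)\|\gamma\|_q\ge\tfrac12\|\gamma\|_q .$$
At the output, coordinates $(n-1)h$ and $nh$ of $U^\top x$ vanish. Lemma C.1 gives $\|\nabla f(x)\|_q>60\cdot\frac12\cdot\frac1{30}=1$. Thus at least $(n-1)h\ge c_0T\kappa^{1/(2+2a)}$ queries are necessary. ∎

### C.2 Proof of Proposition 4

It suffices to treat $q=\infty$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Draw distinct indices $\pi_1,\dots,\pi_n$ uniformly from $\{1,\dots,d\}$. With the convention $x_{\pi_0}=3$, define
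$$Q(x)=\sum_{i=1}^n\Psi(x_{\pi_{i-1}})\,(2+\arctan x_{\pi_i}),\qquad S(x)=\sum_{l=1}^d\Psi(x_l+1)^2,$$
$$\chi=1-\Psi(S/n),\qquad F(x)=\tfrac12\|x\|_2^2-40\,\chi(x)Q(x).$$
Since $0\le Q\le4n$, we have $F(0)-\inf F\le160n$.

*Smoothness.* The function $\chi$ vanishes where $S\ge3n$. Elsewhere $\|\nabla S\|_2^2=O(S)=O(n)$, and the second and third derivatives of $S$ are diagonal with bounded entries. So the first three derivatives of $\chi$ have operator norms $O(n^{-1/2})$, $O(1/n)$ and $O(1/n)$. Those of $Q$ have norms $O(\sqrt n)$, $O(1)$ and $O(1)$.

By the product rule, the second and third derivatives of $F$ are bounded by an absolute constant. Hence $f(x)=2\rho F(x/\rho)$ satisfies A1–A3 for a large absolute constant $\rho$, with $n=\lfloor T/(320\rho)\rfloor$ and $C_0$ large. Success for $f$ requires a point with $\|\nabla F\|_\infty<1$.

*Stationary points.* Suppose $\|\nabla F(x)\|_\infty<1$. For $l\notin\{\pi_1,\dots,\pi_n\}$ we have $\partial_lF\ge x_l$, so $x_l<1$. Thus $S(x)\le n$ and $\chi=1$ near $x$. If $x_{\pi_{i-1}}\ge3>x_{\pi_i}$, then
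$$\partial_{\pi_i}F\le x_{\pi_i}-\frac{40}{1+x_{\pi_i}^2}\le-1,$$
which is impossible. By induction, $x_{\pi_n}\ge3$.

*Hiding.* Suppose the algorithm makes at most $n-1$ queries, and count its output as one more. Simulate it by answering query $t$ with $Q$ truncated to its first $t$ terms. In the simulation, query $x^{(t)}$ depends only on the algorithm's coins and on $\pi_1,\dots,\pi_{t-1}$.

Call this query *lucky* if $S(x^{(t)})\le3n$ and $x^{(t)}_{\pi_i}\ge2$ for some $i\ge t$. A point with $S\le3n$ has at most $3n$ coordinates that are at least $2$. So the probability that any query is lucky is at most $3n^3/(d-n)\le1/4$.

If no query is lucky, all simulated answers are the true ones. The output is then not stationary, because a stationary output would be lucky. Averaging over the indices gives a function on which the success probability is at most $1/4$. ∎
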